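# Accelerated Thresholding at the Optimal Sparsity for High-dimensional M-Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative thresholding methods match the best $s^*$-sparse value of an objective by using a larger support size $s$. For objectives with restricted condition number $\kappa$, Jain, Tewari and Kar showed that $s=32\kappa^2s^*$ and $O(\kappa\log(1/\epsilon))$ gradient evaluations suffice. Later work lowered the sparsity to about $2\kappa s^*$ with the same order of gradient evaluations. We improve both quantities. Our deterministic method needs $O(\sqrt\kappa\log(1/\epsilon))$ gradient evaluations and returns a vector of sparsity $\lceil(1+\xi)\kappa s^*\rceil$, for any fixed $\xi>0$. It assumes only restricted strong convexity and smoothness at level $O(\kappa s^*/\xi)$, so the objective may be non-convex. The leading constant is optimal: at sparsity $(1-\xi)\kappa s^*$, no randomized first-order method has dimension-free query complexity. Both results extend to low-rank matrices.

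## 1 Introduction

When a model has many more parameters than observations, it is usually fitted under a sparsity or rank constraint. The resulting problems are NP-hard in general [1]. They become tractable if the loss satisfies restricted strong convexity (RSC) and restricted strong smoothness (RSS), and the constraint is relaxed. Two costs then matter: the amount of relaxation and the number of gradients computed.

Jain, Tewari and Kar [2] bounded both costs for iterative hard thresholding (IHT) at an arbitrary restricted condition number $\kappa$. Their main theorem shows that IHT with $s\ge32\kappa^2s^*$ comes within $\epsilon$ of the best $s^*$-sparse value in $O(\kappa\log(1/\epsilon))$ iterations.

Liu and Barber [3] proved that IHT needs the factor $\kappa^2$. They also found other thresholding operators that work for $s>(2\kappa-1)s^*$, for vectors and matrices. Axiotis and Sviridenko [4, 5] reached sparsity $O(\kappa s^*)$ by adaptive regularization. Lin, Mirrokni and Woodruff [6] showed that polynomial-time algorithms cannot lower the exponent of $\kappa$, assuming a form of the Small-Set Expansion Hypothesis.

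### 1.1 Insufficiency of Existing Guarantees

The fastest of these methods [3, 5] have iteration bounds linear in $\kappa$, whereas unconstrained problems need only order $\sqrt\kappa$ [7]. Momentum versions of IHT have been analyzed when the condition number is small [8]. Accelerated rates are known for $L_1$-regularized least squares [9], but they concern the regularized objective rather than the best sparse value of the loss. We know of no accelerated rate for the guarantee of [2].

The right sparsity has also remained open. The bound $(2\kappa-1)s^*$ is optimal for iterations that apply a thresholding operator to a gradient step with the standard step size [3]. For other algorithms, the barrier of [6] is conditional and determines only the exponent of $\kappa$.

### 1.2 Overview of Results

Fix $\xi\in(0,1)$. We prove the following for both sparsity and rank.

- **Acceleration.** For $s\ge(2+\xi)\kappa s^*$, it suffices to compute $O(\sqrt\kappa\log(1/\epsilon))$ gradients. This uses RSC and RSS only between $s$-sparse points, which is the hypothesis of [3] and is implied by that of [2].
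- **Sparsity.** The same rate holds for $s=\lceil(1+\xi)\kappa s^*\rceil$, if RSC and RSS hold at level $O(\kappa s^*/\xi)$.
- **Optimality.** For $s\le(1-\xi)\kappa s^*$, the number of queries must grow with the dimension $p$, even for globally smooth and strongly convex objectives. For fixed $\kappa,\xi$ and $s^*\le\sqrt p$, it is $p^{\Omega(s^*)}$. No complexity assumption is needed.

The method combines several known ingredients. Its three-sequence structure is that of accelerated proximal methods [7, 10]. Its penalty comes from the $k$-support norm [11, 12]. Its rounding step is a deterministic form of minimum-variance unbiased sparsification [13, 14]. Solving a relaxation of this type and rounding once is an established approach to sparse ridge regression [15, 16].

That approach does not apply directly here, because RSC and RSS say nothing about $f$ at dense points. We therefore round in every iteration. The new observation is that rounding a step of weight $\eta$ away from a sparse point has a cost proportional to $\eta$, and that this cost can be charged to the penalty (Lemma 2). This prevents momentum from amplifying the rounding errors.

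### 1.3 Organization of the Paper

Section 2 fixes notation. Section 3 gives the algorithm, the main theorem and the matrix version. Section 4 derives estimation bounds. Section 5 gives a variant whose sparsity depends only on smoothness along pairs of coordinates. Section 6 gives the lower bound, and Section 7 concludes. Complete proofs are in the appendices.

## 2 Problem Setup and Notations

**High-dimensional Sparse Estimation.** Let $f:\mathbb R^p\to\mathbb R$ be differentiable, let $s^*\ge1$, and put
$$\theta^*\in\arg\min_{\|\theta\|_0\le s^*}f(\theta),\qquad \Delta=f(0)-f(\theta^*).$$
We seek an $s$-sparse $\hat\theta$ with $f(\hat\theta)\le f(\theta^*)+\epsilon$. The Euclidean norm is $\|\cdot\|$, and $P_j$ keeps the $j$ entries of largest magnitude.

**Definition 1 (RSC and RSS Properties).** The function $f$ satisfies RSC and RSS at level $\ell$, with constants $0<\alpha\le L$, if
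$$\frac\alpha2\|x-y\|^2\le f(x)-f(y)-\langle\nabla f(y),x-y\rangle\le\frac L2\|x-y\|^2$$
whenever $\|x\|_0+\|y\|_0\le\ell$. We write $\kappa=L/\alpha$.

**Definition 2 (Sparsity Penalty).** For an integer $j\ge1$, let
$$N_j(z)=\min\Big\{\sum_i z_i^2/\pi_i:\ \pi\in[0,1]^p,\ \sum_i\pi_i\le j\Big\},\qquad V_j(z)=N_j(z)-\|z\|^2,$$
where $0/0=0$. We abbreviate $V=V_{s^*}$.

The function $N_j$ is the squared $j$-support norm [11, 12]. It is convex, since $z_i^2/\pi_i$ is jointly convex. The function $V_j$ is nonnegative and vanishes on $j$-sparse vectors.

**Low-rank Matrix Regression.** For $f:\mathbb R^{p_1\times p_2}\to\mathbb R$, read $\|\cdot\|_0$ as rank, $\|\cdot\|$ as the Frobenius norm and $P_j$ as the truncated SVD. The functions $N_j$ and $V_j$ are applied to the singular values.

## 3 Accelerated Iterative Rounding Method

We first define the operator that replaces hard thresholding. If $\|z\|_0\le j$, let $\mathcal R_j(z)=\{z\}$. Otherwise there is a unique $\lambda=\lambda_j(z)>0$ with
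$$\sum_i\min(|z_i|,\lambda)=j\lambda.\tag{1}$$
Indeed, $\sum_i\min(|z_i|/\lambda,1)$ equals $\|z\|_0$ for small $\lambda$, and then decreases strictly and continuously to zero.

Let $I=\{i:|z_i|\ge\lambda\}$. The set $\mathcal R_j(z)$ consists of the vectors that agree with $z$ on $I$, equal $\lambda\operatorname{sign}(z_i)$ on exactly $j-|I|$ other coordinates of $\operatorname{supp}(z)$, and vanish elsewhere.

Let $R_j(z;w)$ be a point of $\mathcal R_j(z)$ nearest to $w$. All points of $\mathcal R_j(z)$ have the same norm, so $R_j(z;w)$ is found by sorting the numbers $w_i\operatorname{sign}(z_i)$. The following properties are essentially known; see [13, 14] and [16, Lemma 3].

**Lemma 1.** *Let $x\in\mathcal R_j(z)$.*

*(a) The vector $x$ is $j$-sparse, $\|x\|^2=N_j(z)$, and $z$ lies in the convex hull of $\mathcal R_j(z)$.*

*(b) For $1\le i\le j$, we have $\mathcal R_i(x)\subseteq\mathcal R_i(z)$ and $V_i(x)=V_i(z)-V_j(z)$.*

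*(c) For every $w$, we have $\|R_j(z;w)-w\|^2\le\|z-w\|^2+V_j(z)$.*

Thus $V_j(z)$ is the cost of rounding $z$. Our key lemma bounds this cost after a step away from a sparse point. Let $T_m(z)$ be the sum of the magnitudes of all but the $m$ largest entries of $z$.

**Lemma 2.** *Let $m>s^*$, $\|x\|_0\le m$ and $\eta\in(0,1)$. For arbitrary $v$, put*
$$z=(1-\eta)x+\eta v,\qquad D=V(v)+\|v-x\|^2.$$
*Then, for every $x^+\in\mathcal R_m(z)$,*
$$T_m(z)^2\le\eta^2s^*D,\tag{2}$$
$$V_m(z)\le\eta\Big(\frac{s^*}{m}D+\frac{s^*}{m-s^*}V(x^+)\Big),\tag{3}$$
$$V_m(z)+V(x^+)\le(1-\eta)V(x)+\eta D.\tag{4}$$

Both lemmas are proved in Appendix A.

The algorithm has an output sparsity $s$, a working sparsity $m\ge s$, and $r\ge0$ spare coordinates for its query points. Put
$$\gamma=\frac{s^*(m-s)}{s(m-s^*)}.$$

---

**Algorithm 1: Accelerated Iterative Rounding**

**Input:** $f$, $\alpha$, $L$; integers $s^*<s\le m$ and $r\ge0$; slack $\delta$; weight $\eta$; iteration count $\tau$.

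Set $\theta^0=v^0=0$. For $t=0,\dots,\tau-1$:

1. $y^t=P_{m+r}\big((1-\eta)\theta^t+\eta v^t\big)$ and $g^t=\nabla f(y^t)$.
2. $v^{t+1}=\arg\min_v\ \frac2\alpha\langle g^t,v\rangle+\|v-y^t\|^2+(1-\frac\delta4)V(v)+\frac1\eta\|v-v^t\|^2$.
3. $z^t=(1-\eta)\theta^t+\eta v^{t+1}$.
4. $\theta^{t+1}=R_m(z^t;\,y^t-g^t/L)$.

Let $\tilde\theta$ minimize $f+\frac{\gamma L}2V$ over $\theta^0,\dots,\theta^\tau$.

**Output:** $\hat\theta=R_s\big(\tilde\theta;\,\tilde\theta-\nabla f(\tilde\theta)/L\big)$.

---

Step 2 is strongly convex. After completing the square it is a proximal step for $N_{s^*}$, which takes $O(p\log p)$ time [12]. An iteration therefore costs one gradient, one function value and $O(p\log p)$ further operations. The vectors $v^t$ and $z^t$ may be dense, but $f$ is only evaluated at $(m+r)$-sparse points.

**Theorem 1.** *Let $f$ satisfy RSC and RSS at level $2m+r$ with constants $\alpha$ and $L$. Let $\delta\in(0,1)$, and suppose that*
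$$\kappa s^*\Big(\frac1s+\frac1m\Big)\le1-\delta.\tag{5}$$
*Run Algorithm 1 with*
$$\eta=\min\Big\{\frac1{\sqrt{8\kappa}},\ \frac\delta4,\ \frac{\delta(r+1)}{8\kappa s^*}\Big\}.\tag{6}$$
*Then $\hat\theta$ is $s$-sparse and*
$$f(\hat\theta)-f(\theta^*)\le3\Big(1+\frac{\delta\eta}4\Big)^{-\tau}\Delta.$$

*Proof (Sketch).* The penalty in Step 2, together with RSC, adds a gain of nearly $\frac{\alpha\eta}2D$ to the usual inequality for an accelerated step. By (2), the truncation in Step 1 uses only a small part of this gain. The two roundings cost $\frac L2V_m(z^t)$ and at most $\frac{\gamma L}2V(\tilde\theta)$. A linear combination of (3) and (4) bounds their amortized cost by about $\frac{L\eta}2(\frac{s^*}s+\frac{s^*}m)D$ per iteration. Condition (5) says that the gain covers this cost. Appendix A contains the complete proof. ∎

**Corollary 1.** *Let $\xi\in(0,1]$ and $0<\epsilon\le\Delta$. In each of the following cases, Algorithm 1 finds an $s$-sparse $\hat\theta$ with $f(\hat\theta)\le f(\theta^*)+\epsilon$.*

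*(a) Suppose $s\ge(2+\xi)\kappa s^*$, and the RSC and RSS inequalities hold for all pairs of $s$-sparse vectors. Then $O\big((\sqrt\kappa/\xi+\xi^{-3})\log(3\Delta/\epsilon)\big)$ iterations suffice.*

*(b) Suppose $s=\lceil(1+\xi)\kappa s^*\rceil$, and RSC and RSS hold at level $3\lceil4\kappa s^*/\xi\rceil$. Then $O\big((\sqrt\kappa/\xi+\xi^{-2})\log(3\Delta/\epsilon)\big)$ iterations suffice.*

*Proof.* For (a), take $r=\lfloor\xi\kappa s^*/2\rfloor$ and $\delta=\xi/5$, and use $m=s-r$ as both working and output sparsity. Then $2\kappa s^*/m\le4/(4+\xi)\le1-\delta$, and $\eta\ge\min\{(8\kappa)^{-1/2},\xi^2/80\}$. The proof of Theorem 1 applies RSC and RSS only between an $m$-sparse vector and an $(m+r)$-sparse vector, so the stated hypothesis suffices.

For (b), take $m=r=\lceil4\kappa s^*/\xi\rceil$ and $\delta=\xi/4$. The left side of (5) is at most $\frac1{1+\xi}+\frac\xi4\le1-\delta$, and $\eta=\min\{(8\kappa)^{-1/2},\xi/16\}$. ∎

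In particular, under the hypotheses of [2, Theorem 1], sparsity $3\kappa s^*$ replaces $32\kappa^2s^*$, and $\sqrt\kappa$ replaces $\kappa$ in the iteration count.

### 3.1 Low-rank Matrix Regression

For a matrix $Z$, fix an SVD $Z=U_1\operatorname{diag}(\sigma)U_2^\top$ and define
$$\mathcal R_j(Z)=\{U_1\operatorname{diag}(x)U_2^\top:\ x\in\mathcal R_j(\sigma)\}.$$
The point of this set nearest to $W$ is found by sorting the diagonal of $U_1^\top WU_2$. The proximal step also acts on singular values [12], so an iteration takes three SVDs.

**Theorem 2.** *Theorem 1 and Corollary 1 hold for $f:\mathbb R^{p_1\times p_2}\to\mathbb R$, with rank in place of sparsity and with the same constants.*

The proof is in Appendix A.

## 4 High Dimensional Statistical Estimation

Our analysis controls $V(\tilde\theta)$ as well as the loss. As a result, the estimation error scales with $\sqrt{s^*}$, in place of the $\sqrt{s+s^*}$ of [2, Theorem 3].

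**Theorem 3.** *Let $\bar\theta$ be any $s^*$-sparse vector, and let $s=\lceil2\kappa s^*\rceil$. Suppose the loss $\mathcal L$ satisfies RSC and RSS at level $6s$. Run Algorithm 1 with $m=r=2s$, $\delta=1/4$ and $\eta$ as in (6). Put $E=\max\{0,\ \mathcal L(0)-\mathcal L(\bar\theta)+\alpha\|\bar\theta\|^2\}$. After $O(\sqrt\kappa\log(2+E/\epsilon))$ iterations, the selected iterate $\tilde\theta$ satisfies*
$$\|\tilde\theta-\bar\theta\|\le\frac{10\sqrt{2s^*}\,\|\nabla\mathcal L(\bar\theta)\|_\infty}{\alpha}+\sqrt{\frac{10\epsilon}\alpha}.$$

The proof is in Appendix B.

**Sparse Linear Regression.** Consider $n$ samples from a sub-Gaussian design with covariance $\Sigma$, where $\Sigma_{jj}\le1$, and with Gaussian noise of variance $\sigma^2$. We use the high-probability estimates recalled in [2, Section 4]. If $n\gtrsim\ell\log p/\sigma_{\min}(\Sigma)$, the squared loss satisfies RSC and RSS at level $\ell$ with $\alpha\asymp\sigma_{\min}(\Sigma)$ and $L\asymp\sigma_{\max}(\Sigma)$. Moreover, $\|\nabla\mathcal L(\bar\theta)\|_\infty\lesssim\sigma\sqrt{\log p/n}$. Taking $\ell=6s$, Theorem 3 gives
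$$\|\tilde\theta-\bar\theta\|\lesssim\frac{\sigma}{\sigma_{\min}(\Sigma)}\sqrt{\frac{s^*\log p}n}+\sqrt{\frac{\epsilon}{\sigma_{\min}(\Sigma)}}.$$
This is the familiar rate of the Lasso. The statistical error and the required sample size are both smaller than in [2] by a factor of order $\kappa$.

## 5 Pairwise-corrective Methods

The sparsity bound of [4] involves only smoothness along two coordinates at a time, which can be much smaller than $L$. Our method has the same feature if it is allowed more function values.

Let $\tilde L\in[\alpha,L]$ be such that the RSS inequality holds with constant $\tilde L$ for all pairs of $(m+r)$-sparse vectors that differ in at most two coordinates. Put $\tilde\kappa=\tilde L/\alpha$.

We use pipage rounding [17], which is applied to sparse ridge regression in [16]. If $\|w\|_0\le j$, let $C_j(w)=w$. Otherwise fix $\lambda=\lambda_j(w)$, and repeat the following while two coordinates have magnitudes in $(0,\lambda)$:

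- Transfer magnitude between the two coordinates, keeping their signs and the sum of their magnitudes, until one reaches $0$ or $\lambda$.
- Of the two possible endpoints, keep the one with the smaller value of $f-\frac{\tilde L}2\|\cdot\|^2$.

The final vector is $C_j(w)$.

---

**Algorithm 2: Pairwise-corrective Rounding**

Run Algorithm 1 with Step 4 replaced by
$$\theta^{t+1}=C_m\big(R_{m+r}(z^t;\,y^t-g^t/L)\big).$$
Let $\tilde\theta$ minimize $f+\frac{\gamma\tilde L}2V$ over the iterates, and output $\hat\theta=C_s(\tilde\theta)$.

---

**Theorem 4.** *Let $r\ge1$, and let $f:\mathbb R^p\to\mathbb R$ satisfy RSC and RSS at level $2(m+r)$. Suppose that $\tilde\kappa s^*(1/s+1/m)\le1-\delta$ with $\delta\in(0,1)$, and choose $\eta$ by (6). Then Algorithm 2 satisfies the conclusion of Theorem 1. Each iteration uses one gradient and $O(m+r)$ function values.*

The proof is in Appendix C.

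For example, take $s=\lceil1.5\tilde\kappa s^*\rceil$, $m=\lceil4\tilde\kappa s^*\rceil$, $r=\lceil\tilde\kappa s^*\rceil$ and $\delta=1/12$. The required level is at most $10\tilde\kappa s^*+4$. By comparison, the randomized algorithm of [4] requires $s\ge(12\tilde\kappa+6)s^*$ and RSC at level $s+s^*$. Increasing $m$ brings our sparsity down to $\lceil(1+\xi)\tilde\kappa s^*\rceil$, and taking $r\ge\sqrt\kappa s^*$ gives the accelerated rate.

## 6 Lower Bounds

A first-order query returns $f(x)$ and $\nabla f(x)$ at any point $x$, sparse or not.

**Theorem 5.** *Let $\kappa\ge1$, $\xi\in(0,1)$, $p\ge s^*$ and $s\le(1-\xi)\kappa s^*$. Put $a=\xi/(4\kappa)$. Consider a randomized algorithm that makes at most $\tau$ first-order queries. Suppose that for every $1$-strongly convex, $\kappa$-smooth $f:\mathbb R^p\to\mathbb R$, with probability at least $1/2$, it returns an $s$-sparse $\hat\theta$ with $f(\hat\theta)-f(\theta^*)\le\xi\Delta/2$. Then*
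$$\tau+1\ge\frac12\Big(\frac{a^4p}{16e\,s^*}\Big)^{\lceil a^2s^*/4\rceil}.$$
*The same bound holds for $p\times p$ matrices, with rank in place of sparsity.*

The proof is in Appendix D. As in [6], the objective has an all-ones linear term and low curvature along the indicator of a planted set. Here that direction is hidden inside a cone that queries are unlikely to enter. Together, Corollary 1(b) and Theorem 5 identify $\kappa s^*$ as the threshold for dimension-free query complexity.

The order of our iteration bound is also optimal, for a classical reason. Let $\kappa\ge2$ and $\epsilon\le\Delta/\kappa^2$. In sufficiently large dimension $d$, deterministic first-order methods need $\Omega(\sqrt\kappa\log(\Delta/\epsilon))$ queries to minimize an $\alpha$-strongly convex, $L$-smooth function [7, 18]. Taking $s^*=d$, and adding $\frac\alpha2\theta_i^2$ for each further coordinate, embeds that problem in ours.

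## 7 Discussion and Conclusions

Under RSC and RSS, the relaxed sparse and low-rank problems can be solved at the accelerated rate of unconstrained optimization. The relaxation factor can be arbitrarily close to $\kappa$, and no smaller factor allows dimension-free query complexity.

Some limitations remain. Unlike IHT, our method takes $\alpha$ and $s^*$ as inputs, and its matrix version uses full SVDs. Under the exact hypothesis of [3], Corollary 1(a) does not cover the narrow range $(2\kappa-1)s^*<s\le2\kappa s^*$. Corollary 1(b) goes below that range by assuming RSC and RSS at a level of order $s/\xi$. We do not know whether level $2s$ suffices for the optimal constant.

## A Proofs for Section 3

Throughout the appendices we write $k=s^*$.

**Proof of Lemma 1.** All claims are immediate if $\|z\|_0\le j$. Assume otherwise, and let $\lambda=\lambda_j(z)$.

(a) Put $\pi_l=\min(1,|z_l|/\lambda)$. This value minimizes $z_l^2/\pi+\lambda^2\pi$ over $\pi\in[0,1]$, and $\sum_l\pi_l=j$ by (1). Hence these weights attain the minimum in Definition 2, and
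$$N_j(z)=\sum_{l\in I}z_l^2+\lambda\sum_{l\notin I}|z_l|,\qquad V_j(z)=\sum_l|z_l|(\lambda-|z_l|)_+.\tag{7}$$
By (1), $\sum_{l\notin I}|z_l|=(j-|I|)\lambda$. Therefore $N_j(z)=\|x\|^2$. The vector $x$ has exactly $j$ nonzero entries by construction.

The weights indexed by $\operatorname{supp}(z)\setminus I$ lie in $[0,1]$ and have the integer sum $j-|I|$. They therefore form a convex combination of $0/1$ vectors with that sum. This proves the convex hull claim.

It follows that, for every $z$, there is a random $X\in\mathcal R_j(z)$ such that
$$\mathbb EX=z,\qquad \mathbb E\|X-w\|^2=\|z-w\|^2+V_j(z)\quad\text{for all }w.\tag{8}$$

(b) The case $i=j$ is clear. For $i<j$, put $\Lambda=\lambda_i(z)$, so that $\Lambda>\lambda$. The vectors $x$ and $z$ agree on $I$. Outside $I$, both have magnitudes at most $\lambda$, with the same sum. Thus $\sum_l\min(|x_l|,\Lambda)=i\Lambda$, which gives $\lambda_i(x)=\Lambda$.

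The two vectors have the same entries of magnitude at least $\Lambda$. Also $\operatorname{supp}(x)\subseteq\operatorname{supp}(z)$, with matching signs. Hence $\mathcal R_i(x)\subseteq\mathcal R_i(z)$, and (a) gives $N_i(x)=N_i(z)$. Subtracting $\|x\|^2=\|z\|^2+V_j(z)$ gives the identity.

(c) The minimum over $\mathcal R_j(z)$ is at most the mean in (8). ∎

**Proof of Lemma 2.** Let $\Pi$ be the projection onto the coordinates outside $\operatorname{supp}(x)$. Then $z-\Pi z$ is $m$-sparse, so $T_m(z)\le\|\Pi z\|_1=\eta\|\Pi v\|_1$.

By (8), there is a random $k$-sparse $X$ with mean $v$ and $\mathbb E\|X-x\|^2=D$. The vector $\Pi X=\Pi(X-x)$ is $k$-sparse. Therefore
$$\|\Pi v\|_1\le\mathbb E\|\Pi X\|_1\le\sqrt k\,\mathbb E\|X-x\|\le\sqrt{kD}.$$
This proves (2).

Inequality (3) is trivial if $\|z\|_0\le m$. Otherwise let $\lambda=\lambda_m(z)$, and let $a_1\ge a_2\ge\cdots$ be the magnitudes of the entries of $z$. By (1),
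$$\sum_{i\le m}(\lambda-a_i)_+=\sum_{i>m}\min(a_i,\lambda)\le T_m(z).$$
Splitting the sum in (7) at $i=m$ gives
$$V_m(z)\le\lambda\sum_{i\le m}(\lambda-a_i)_++\lambda\sum_{i>m}a_i\le2\lambda T_m(z).$$

The vector $x^+$ has $m$ nonzero entries, each of magnitude at least $\lambda$. If $\sum_i\pi_i\le k$, then $\sum_{i\in\operatorname{supp}(x^+)}1/\pi_i\ge m^2/k$ by Cauchy–Schwarz. Hence $V(x^+)\ge\lambda^2m(m-k)/k$. Together with (2), this gives
$$V_m(z)\le2\eta\sqrt{\frac kmD\cdot\frac k{m-k}V(x^+)}.$$
The AM–GM inequality now gives (3).

Finally, $N_k$ is convex and
$$\|z\|^2=(1-\eta)\|x\|^2+\eta\|v\|^2-\eta(1-\eta)\|v-x\|^2.$$
So $V(z)\le(1-\eta)V(x)+\eta D$. By Lemma 1(b), $V(z)=V(x^+)+V_m(z)$, which proves (4). ∎

The next lemma bounds the cost of the final rounding.

**Lemma 3.** *If $k<s\le m$ and $\|x\|_0\le m$, then $V_s(x)\le\gamma V(x)$.*

*Proof.* If $s=m$, both sides vanish. Otherwise $0<\gamma<1$. Let $\pi$ attain $N_k(x)$, with $\pi_i=0$ outside $\operatorname{supp}(x)$. The function $h(t)=t/(\gamma+(1-\gamma)t)$ is concave and increasing, and maps $[0,1]$ onto itself. Jensen's inequality, over at most $m$ nonzero weights, gives
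$$\sum_ih(\pi_i)\le m\,h(k/m)=s.$$
So the weights $h(\pi_i)$ are feasible for $N_s(x)$. Since $1/h(t)-1=\gamma(1/t-1)$, the claim follows. ∎

We state the convergence argument in a form that covers both algorithms.

**Lemma 4.** *Let $f$ satisfy RSC at level $2m+r$. Let $M\in[\alpha,L]$ satisfy $Mk(1/s+1/m)\le(1-\delta)\alpha$. Choose $\eta$ by (6) and put $\omega=\delta\eta/4$. Starting from $\theta^0=v^0=0$, perform Steps 1–3 of Algorithm 1, and in Step 4 take any $\theta^{t+1}\in\mathcal R_m(z^t)$ with*
$$f(\theta^{t+1})\le f(y^t)+\langle g^t,z^t-y^t\rangle+\frac L2\|z^t-y^t\|^2+\frac M2V_m(z^t)+\frac{L\,T_m(z^t)^2}{r+1}.\tag{9}$$
*Let $F=f+\frac{\gamma M}2V$. Then every $k$-sparse $u$ satisfies*
$$\min_{0\le t\le\tau}F(\theta^t)-f(u)\le(1+\omega)^{-\tau}\max\{0,\ f(0)-f(u)+\alpha\|u\|^2\}.$$

*Proof.* Fix $t$. Drop the superscript $t$, and write $+$ for $t+1$. Put $D=V(v^+)+\|v^+-\theta\|^2$. Lemma 2 applies with $(x,v,x^+)=(\theta,v^+,\theta^+)$.

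*The proximal step.* Let $\rho=(1-\delta/4)\alpha$ and
$$Q(w)=f(y)+\langle g,w-y\rangle+\frac\alpha2\|w-y\|^2.$$
RSC gives $Q(u)\le f(u)$ and $Q(\theta)\le f(\theta)$.

The point $v^+$ minimizes $\eta Q(w)+\frac{\eta\rho}2V(w)+\frac\alpha2\|w-v\|^2$. Since $V+\|\cdot\|^2$ is convex, this function is strongly convex with modulus $\eta\alpha-\eta\rho+\alpha=(1+\omega)\alpha$. Compare its values at $v^+$ and $u$, using $V(u)=0$:
$$\eta Q(v^+)\le\eta f(u)+K-\frac\alpha2\|v^+-v\|^2-\frac{\eta\rho}2V(v^+),$$
where
$$K=\frac\alpha2\|v-u\|^2-\frac{(1+\omega)\alpha}2\|v^+-u\|^2.$$
Since $Q$ is quadratic,
$$Q(z)=(1-\eta)Q(\theta)+\eta Q(v^+)-\frac{\alpha\eta(1-\eta)}2\|v^+-\theta\|^2.$$
We have $\alpha(1-\eta)\ge\rho$, because $\eta\le\delta/4$. Also $f(y)+\langle g,z-y\rangle\le Q(z)$. Hence
$$f(y)+\langle g,z-y\rangle\le(1-\eta)f(\theta)+\eta f(u)+K-\frac\alpha2\|v^+-v\|^2-\frac{\eta\rho}2D.\tag{10}$$

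*The truncation step.* Let $\bar y=(1-\eta)\theta+\eta v$. Since $y$ is a nearest $(m+r)$-sparse point to $\bar y$, we have $\|\bar y-y\|\le\|\bar y-z\|+\|z-P_{m+r}z\|$. As $z-\bar y=\eta(v^+-v)$, it follows that
$$\|z-y\|\le2\eta\|v^+-v\|+\|z-P_{m+r}z\|.$$
Each entry of $z-P_{m+r}z$ has magnitude at most $T_m(z)/(r+1)$, and these magnitudes sum to at most $T_m(z)$. So $\|z-P_{m+r}z\|^2\le T_m(z)^2/(r+1)$. Using (2) and then (6),
$$\frac L2\|z-y\|^2+\frac{L\,T_m(z)^2}{r+1}\le4L\eta^2\|v^+-v\|^2+\frac{2L\eta^2k}{r+1}D\le\frac\alpha2\|v^+-v\|^2+\frac{\eta\delta\alpha}4D.$$
Combining this with (9) and (10) gives
$$f(\theta^+)-f(u)\le(1-\eta)(f(\theta)-f(u))+K+\frac M2V_m(z)-\frac{\eta\alpha}2\Big(1-\frac{3\delta}4\Big)D.\tag{11}$$

*The rounding step.* Put
$$q=\frac ks,\qquad c=\frac{\delta\alpha}{4M},\qquad b=(1-\eta)(q-\gamma+c).$$
A direct computation gives $(1-q)\frac k{m-k}=q-\gamma\ge0$. Multiply (3) by $1-q$, multiply (4) by $q+c$, and add. After dropping the nonnegative term $cV_m(z)$ on the left, we obtain
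$$V_m(z)+(\gamma+b+\eta c)V(\theta^+)\le\big((1-\eta)\gamma+b\big)V(\theta)+\eta\Big(\frac ks+\frac km+c\Big)D.$$
By hypothesis, $M(k/s+k/m+c)\le(1-3\delta/4)\alpha$. In particular $0\le Mb\le\alpha$, so $\eta c=\omega\alpha/M\ge\omega b$. Therefore
$$V_m(z)+\big(\gamma+(1+\omega)b\big)V(\theta^+)\le\big((1-\eta)\gamma+b\big)V(\theta)+\frac{\eta\alpha}M\Big(1-\frac{3\delta}4\Big)D.\tag{12}$$

*The potential.* Define
$$G_t=F(\theta^t)-f(u),\qquad H_t=\frac{Mb}2V(\theta^t)+\frac\alpha2\|v^t-u\|^2\ge0.$$
Add $M/2$ times (12) to (11). The terms in $D$ and $V_m(z)$ cancel, leaving
$$G_{t+1}+(1+\omega)H_{t+1}\le(1-\eta)G_t+H_t.$$
If $G_t\le0$ for some $t\le\tau$, the lemma holds. Otherwise put $\Psi_t=G_t+(1+\omega)H_t$. Since $1-\eta\le1/(1+\omega)$, we have $\Psi_{t+1}\le\Psi_t/(1+\omega)$ for all $t<\tau$. The lemma follows from $G_\tau\le\Psi_\tau$ and $\Psi_0\le f(0)-f(u)+\alpha\|u\|^2$. ∎

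**Proof of Theorem 1.** Let $x=R_j(z;\,y-\nabla f(y)/L)$, and suppose RSS applies to the pair $x,y$. The RSS upper bound on $f(x)$ equals $\frac L2\|x-y+\nabla f(y)/L\|^2$ plus a term independent of $x$. Lemma 1(c) therefore gives
$$f(x)\le f(y)+\langle\nabla f(y),z-y\rangle+\frac L2\|z-y\|^2+\frac L2V_j(z).\tag{13}$$
With $j=m$, this shows that Algorithm 1 satisfies (9) with $M=L$. With $j=s$ and $y=z=\tilde\theta$, it combines with Lemma 3 to give
$$f(\hat\theta)\le f(\tilde\theta)+\frac L2V_s(\tilde\theta)\le F(\tilde\theta).$$

Now apply Lemma 4 with $u=\theta^*$. The function $t\mapsto f(t\theta^*)$ is minimized at $t=1$, so $\langle\nabla f(\theta^*),\theta^*\rangle=0$. RSC then gives $\frac\alpha2\|\theta^*\|^2\le\Delta$. Hence $f(0)-f(\theta^*)+\alpha\|\theta^*\|^2\le3\Delta$, which completes the proof. ∎

**Proof of Theorem 2.** We use two standard facts.

- A convex function that is invariant under permutations and sign changes gives a convex function of a matrix when applied to its singular values [19]. Thus $N_k$ is convex on matrices.
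- The truncated SVD is a best low-rank approximation in every unitarily invariant norm [20]. This includes the Frobenius norm and the nuclear norm $\|\cdot\|_*$.

Let $T_m(Z)=\sum_{i>m}\sigma_i(Z)$. Lemma 1(a), the identity in Lemma 1(b), and Lemma 3 follow by applying the vector statements to singular values. Equation (8) and Lemma 1(c) follow from Lemma 1(a) as before.

For (2), let $\Pi$ be the orthogonal projection onto the complement of the column space of $x$, acting on the left. Then $z-\Pi z$ has rank at most $m$, so $T_m(z)\le\|\Pi z\|_*=\eta\|\Pi v\|_*$. If $X$ has rank at most $k$, then so does $\Pi X=\Pi(X-x)$. Hence $\|\Pi X\|_*\le\sqrt k\|X-x\|$, and (2) follows by taking expectations.

Given (2), the proof of (3) involves only singular values. The proof of (4) uses only the convexity of $N_k$, the inner product and the identity in Lemma 1(b). The bound on $\|z-P_{m+r}z\|$ in Lemma 4 is again a statement about singular values. All remaining steps of Lemma 4, Theorem 1 and Corollary 1 use only the inner product and the nearest-point property of $P_{m+r}$, so they apply unchanged. ∎

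## B Proofs for Section 4

**Proof of Theorem 3.** Condition (5) holds, and $\eta=\min\{(8\kappa)^{-1/2},1/16\}$. Since $s\le2\kappa k+1$, we have $\gamma=k/(2s-k)\ge1/(5\kappa)$. Lemma 4 with $M=L$ and $u=\bar\theta$ shows that, after the stated number of iterations,
$$\mathcal L(\tilde\theta)+\frac\alpha{10}V(\tilde\theta)\le\mathcal L(\bar\theta)+\epsilon.$$
Put $B^2=\|\tilde\theta-\bar\theta\|^2+V(\tilde\theta)$. By RSC at $\bar\theta$,
$$\frac\alpha{10}B^2\le\|\nabla\mathcal L(\bar\theta)\|_\infty\|\tilde\theta-\bar\theta\|_1+\epsilon.$$
Take a random $k$-sparse $X$ with mean $\tilde\theta$, as in (8). The vector $X-\bar\theta$ is $2k$-sparse, so
$$\|\tilde\theta-\bar\theta\|_1\le\sqrt{2k}\,\mathbb E\|X-\bar\theta\|\le\sqrt{2k}\,B.$$
Solving the resulting quadratic inequality in $B$ gives the claim. ∎

## C Proofs for Section 5

**Proof of Theorem 4.** We first show that every $(m+r)$-sparse $w$ satisfies
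$$C_j(w)\in\mathcal R_j(w),\qquad f(C_j(w))\le f(w)+\frac{\tilde L}2V_j(w).\tag{14}$$
We may assume $\|w\|_0>j$. Each transfer moves at least one magnitude out of $(0,\lambda)$, so there are at most $m+r$ transfers. By (1), the magnitudes in $(0,\lambda)$ always sum to an integer multiple of $\lambda$. The process therefore cannot stop with exactly one of them left, and it ends in $\mathcal R_j(w)$.

Let $\varphi=f-\frac{\tilde L}2\|\cdot\|^2$. Before a transfer, the current point $x$ is a convex combination of the two endpoints. By the definition of $\tilde L$, each endpoint $x'$ satisfies $\varphi(x')\le\varphi(x)+\langle\nabla\varphi(x),x'-x\rangle$. So at least one endpoint has $\varphi(x')\le\varphi(x)$. Thus $\varphi(C_j(w))\le\varphi(w)$, and Lemma 1(a) gives (14).

Now let $w=R_{m+r}(z^t;\,y^t-g^t/L)$. By (14) and Lemma 1(b), we have $\theta^{t+1}\in\mathcal R_m(z^t)$ and $V_m(w)\le V_m(z^t)$.

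Let $z'=z^t-P_mz^t$ and $T=T_m(z^t)=\|z'\|_1$. Giving weight one to the $m$ largest entries in Definition 2 shows that $V_{m+r}(z^t)\le V_r(z')$. If $z'$ is $r$-sparse, then $V_r(z')=0$. Otherwise (7) gives $V_r(z')\le\lambda_r(z')T$, and (1) gives $\lambda_r(z')\le T/r$. In either case,
$$V_{m+r}(z^t)\le\frac{T^2}r\le\frac{2T^2}{r+1}.$$

Hence (13) with $j=m+r$, followed by (14) with $j=m$, gives (9) with $M=\tilde L$. By (14) and Lemma 3, the output satisfies $f(\hat\theta)\le F(\tilde\theta)$. Lemma 4 now completes the proof as in Theorem 1. ∎

## D Proofs for Section 6

**Proof of Theorem 5.** Put $B=(\kappa-1)/(1+a)$ and $A=1+B$. For a set $S\subseteq[p]$ of size $k$, let $u=\mathbf 1_S/\sqrt k$ and define
$$\phi(x)=\langle u,x\rangle-a\|x\|,\qquad f_0(x)=\frac A2\|x\|^2-\langle\mathbf 1,x\rangle,\qquad f_S(x)=f_0(x)-\frac B2\phi(x)_+^2.$$
The function $f_S$ is continuously differentiable, including at the origin, since the gradient of $\phi_+^2$ has norm $O(\|x\|)$. Outside the open convex cone $\mathcal K_S=\{\phi>0\}$, its value and gradient equal those of $f_0$.

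*Conditioning.* On $\mathcal K_S$, write $\hat x=x/\|x\|$. Then
$$\nabla^2\big(\tfrac12\phi^2\big)=(u-a\hat x)(u-a\hat x)^\top-\frac{a\phi(x)}{\|x\|}\big(\mathrm{Id}-\hat x\hat x^\top\big).$$
On this cone $\langle u,\hat x\rangle>a$, so $\|u-a\hat x\|\le1$. Also $0<\phi(x)\le\|x\|$. The displayed matrix therefore has eigenvalues in $[-a,1]$, and $\nabla^2f_S$ has eigenvalues in $[A-B,A+aB]=[1,\kappa]$.

Any line meets $\mathcal K_S$ in an interval. Along the line, at unit speed, $f_S$ is thus $C^1$ and piecewise $C^2$, with second derivative in $[1,\kappa]$. Hence $f_S$ is $1$-strongly convex and $\kappa$-smooth.

*Successful outputs lie in the cone.* For $t\ge0$,
$$f_S(tu)=\frac\mu2t^2-\sqrt k\,t,\qquad \mu=1+B(2a-a^2)\le1+2a(\kappa-1).$$
So $f_S(\theta^*)\le-\frac k{2\mu}\le-\frac k2\big(1-2a(\kappa-1)\big)$.

Now let $x\notin\mathcal K_S$ be $s$-sparse. We have $\langle\mathbf 1,x\rangle\le\sqrt s\|x\|$ and $A\ge\kappa/(1+a)$, so
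$$f_S(x)=f_0(x)\ge-\frac s{2A}\ge-\frac k2(1-\xi)(1+a).$$
Consequently,
$$f_S(x)-f_S(\theta^*)\ge\frac k2(\xi-2a\kappa+a)>\frac{\xi k}4.$$
Strong convexity at the origin gives $f_S(w)\ge\frac12\|w\|^2-\langle\mathbf 1,w\rangle$ for all $w$, so $\Delta\le k/2$. The gap above therefore exceeds $\xi\Delta/2$. Every successful output must lie in $\mathcal K_S$.

*The cone is hard to find.* Fix a unit vector $x$, and choose $S$ uniformly at random. Let $J=\{i:|x_i|>a/(2\sqrt k)\}$, so that $|J|\le4k/a^2$. By Cauchy–Schwarz,
$$\langle u,x\rangle\le\frac a2+\sqrt{|S\cap J|/k}.$$
Thus $x\in\mathcal K_S$ forces $|S\cap J|\ge j$, where $j=\lceil a^2k/4\rceil$. A union bound gives
$$\Pr[x\in\mathcal K_S]\le\binom kj\Big(\frac{|J|}p\Big)^j\le\Big(\frac{16ek}{a^4p}\Big)^j=:\beta.$$
By scaling, the same bound holds for every fixed $x$.

Fix the random choices of the algorithm and run it on $f_0$. Its queries and output form at most $\tau+1$ points that do not depend on $S$. If none lies in $\mathcal K_S$, then the run on $f_S$ is identical, and it fails. Averaging over $S$ and the random choices, the success probability is at most $(\tau+1)\beta$. It is at least $1/2$ by assumption, which gives the bound.

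*Matrices.* Replace $\mathbf 1$ by the identity matrix, and $u$ by $\operatorname{diag}(\mathbf 1_S)/\sqrt k$. The first two parts are unchanged, because $\operatorname{tr}W\le\sqrt{\operatorname{rank}W}\,\|W\|$. If $W$ lies in the matrix cone, then its diagonal lies in the vector cone, since the diagonal has norm at most $\|W\|$. The probability bound is therefore unchanged as well. ∎
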